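# Two Steps of Adaptive Observation Delay Make Exact Temporal Robustness Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary that controls timing can make an agent's observations *sparse*, or it can make them *stale*. For sparse but fresh observations, recent work shows that a rectangular fixed-mean set of clocks is equivalent to a finite transition-robust MDP, and conjectures that this connection extends to stale observations. We determine how far an exact finite equivalence extends when observations are time-stamped and the adversary may adapt to the past. Under discounting, it holds if observations are at most one step late. It fails if they can be two steps late. For rectangular fixed-mean sets with any rational mean lateness in $(0,1]$, comparing the robust value with a rational number is then undecidable. This holds under discounted and average reward, even on one fixed, uncontrolled, ergodic Markov chain. We also give an instance with rational data whose value is transcendental and which has no optimal finite-memory policy. Both results follow from an explicit saddle point in which the adversary runs a weighted automaton through its delay probabilities. Finally, for stationary adversaries under discounting, we show that policy evaluation is NP-hard and that, with state-dependent means, optimal policies can still require infinite memory.

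## 1 Introduction

A deployed reinforcement learning (RL) agent rarely controls when information reaches it. Measurements wait in queues, and the wait often depends on the situation being measured. A robust agent should perform well under every delay process in a plausible set.

Anonymous (2026) formalizes this goal with decision-time-robust semi-Markov decision processes (DTR-SMDPs), in which an adversary picks the law of the time between decisions. That problem is NP-hard for general uncertainty sets. For rectangular sets with a fixed mean, policy iteration converges linearly, and the average-reward problem is equivalent to a finite transition-robust MDP. The analysis assumes that the agent sees the *current* state whenever it decides. The paper names this assumption as its main limitation, and conjectures that the link between timing and dynamics survives when observations are stale.

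The conjecture is plausible. If observations are time-stamped and delays are bounded, every state is revealed after a few steps. A *known* delay law can therefore be handled by adding a finite buffer to the state (Katsikopoulos & Engelbrecht, 2003; Bouteiller et al., 2021). One would expect rectangularity to turn this augmented MDP into a robust one. Appx. A discusses related work further.

We show that this expectation fails as soon as two observations can be in transit together. A missing observation tells the agent something about the state, and the adversary decides what it tells. Two overlapping gaps let the agent test consecutive choices of the adversary against each other. A chain of such tests can enforce an arbitrarily long computation.

We contribute the following results, for the model defined in Sec. 3. **Undecidability.** Sec. 3.1 shows that the threshold problem against an adaptive adversary is undecidable for rectangular fixed-mean sets, including the set used in the DTR experiments. **An exact value.** Sec. 3.2 solves a family of instances in closed form. **The limit of the equivalence.** Sec. 3.3 extends the discounted equivalence to one step of staleness, and shows that at two steps neither values nor optimal policies need have a finite counterpart. **Stationary adversaries.** Sec. 3.4 shows that removing the adversary's memory restores neither finite-memory optimality nor, unless P = NP, efficient evaluation.

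## 2 Preliminaries

**Markov decision processes.** An MDP has finite state and action sets $\mathcal S,\mathcal A$, a kernel $P$, a reward $R$ and an initial law $\nu$. We call $-R$ the *loss*. For $\gamma<1$ the return is $J=(1-\gamma)\,\mathbb E\sum_t\gamma^tR(s_t,a_t)$. The case $\gamma=1$ denotes the average return $J=\liminf_T\frac1T\,\mathbb E\sum_{t<T}R(s_t,a_t)$. An MDP is *uncontrolled* if $P$ does not depend on the action.

**Robust MDPs.** A finite robust MDP has a set of pairs $(P,R)$. Its value is $\sup_\pi\inf_{(P,R)}J$, with $\pi$ ranging over stationary policies. It is *$s$-rectangular* if the set is a product over states (Wiesemann et al., 2013). We call it *algebraic* if the set is semialgebraic with algebraic coefficients, and $\gamma$ and $\nu$ are algebraic. The average-reward equivalence of Anonymous (2026, Thm. 3) maps rational instances to algebraic robust MDPs, preserving values and optimal policies.

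**Weighted automata.** A weighted automaton of dimension $n$ over an alphabet $\Sigma$ consists of $u,v\in\mathbb Q^n$ and matrices $M_\sigma\in\mathbb Q^{n\times n}$ for $\sigma\in\Sigma$. It computes
$$f(w)=\langle v,M_wu\rangle,\qquad M_{\sigma_1\cdots\sigma_j}=M_{\sigma_j}\cdots M_{\sigma_1}.$$
Such functions include indicators of regular languages and are closed under pointwise sums and products. We call the automaton *normalized* if
$$\|u\|_\infty\le\tfrac1{8n},\qquad \|v\|_1\le\tfrac12,\qquad \|M_\sigma\|_{\infty\to\infty}\le\tfrac18 .$$
Rescaling normalizes any automaton. It replaces $f(w)$ by $c_0c_1^{|w|}f(w)$, for rationals $c_0,c_1\in(0,1]$ of polynomial bit length. We write $\varnothing$ for the empty word and set
$$\Phi_f(\kappa):=\sum_{w\in\Sigma^*}\kappa^{|w|}\max\{f(w),0\}.$$

## 3 Stale-Observation-Robust MDPs

The conjecture of Anonymous (2026) does not fix a model. We combine that paper's uncertainty sets with time-stamped delayed observations. In a *stale-observation-robust MDP* (SOR-MDP), each step $t\ge0$ proceeds as follows.

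1. The adversary picks a law $\tau_t\in\mathcal U_{s_t}\subseteq\Delta_{[D]}$, and $d_t\sim\tau_t$ is drawn.
2. The *packet* $(t,s_t)$ is sent. It is delivered just before the action at time $t+d_t-1$.
3. The agent picks $a_t$, possibly at random, using the packets delivered so far, their delivery times and its past actions. Rewards are not observed separately.

Thus $d_t=1$ means a fresh observation, and $D=3$ allows two steps of staleness. Unless stated otherwise, we use the rectangular fixed-mean set $\mathcal U_{c,D}$, given by
$$\mathcal U_s=\{p\in\Delta_{[D]}:\mathbb E_{d\sim p}[d]=c\}\qquad\text{for every }s.$$

An *adaptive* adversary chooses $\tau_t$ as a function of $(s_{\le t},a_{<t},d_{<t})$. A *stationary* adversary uses only $s_t$. In discounted DTR-SMDPs the two give the same value, because the Bellman equation has a stationary saddle point. Here they need separate treatment. Until Sec. 3.4 the adversary is adaptive, and $J^*:=\sup_\pi\inf_\tau J(\pi,\tau)$.

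### 3.1 Rectangular SOR-MDPs are undecidable

With fresh observations, the known hardness result relies on an uncertainty set that couples states. With stale observations no such coupling is needed.

**Theorem 1.** *Fix $D\ge3$ and rationals $c\in(1,2]$ and $\gamma\in(0,1]$. There are a finite action set and an uncontrolled, irreducible, aperiodic chain for which the following problem is undecidable. Given a rational reward table, decide whether the value against the adaptive adversary on $\mathcal U_{c,D}$ satisfies*
$$J^*>-\frac{c-1}{2+\gamma}.$$

The proof is in Appx. B.2. The theorem covers $c=2$, $D=4$, the main setting of the DTR experiments. It also covers $c$ close to $1$, where almost every observation is fresh. The bound $D\ge3$ is the best possible, since a fixed mean leaves the adversary no choice when $D=2$.

### 3.2 Characterizing the robust value

Theorem 1 follows from an exact formula.

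**Theorem 2.** *Let $D,c,\gamma$ be as in Theorem 1, and put $m=c-1$ and $\rho=\gamma m$. From a normalized automaton $f$ of dimension $n$ over $k$ letters, one can construct an uncontrolled SOR-MDP with rational data that has a saddle point against the adaptive adversary on $\mathcal U_{c,D}$, with value*
$$J^*=\frac{m}{2+\gamma}\left(\frac{(2-\gamma)\rho^2}{64}\,\Phi_f\!\Big(\frac{\rho}{2k}\Big)-1\right).\tag{1}$$
*The chain is irreducible and aperiodic. The chain and the action set depend only on $n$ and $k$. For fixed $k$, the construction takes polynomial time.*

We outline the proof, which is in Appx. B.1. The chain emits random letters, each paired with a random direction $b\in\{\pm e_1,\dots,\pm e_n\}$. The agent can avoid all loss unless the last two packets are both missing. In that case it bets on the two hidden directions.

Suppose the adversary biases its probability of a long delay by a term proportional to $\langle z,b\rangle$. The bets are priced so that the agent profits unless, after letter $\sigma$, the next bias is a prescribed multiple of $M_\sigma z$. The optimal adversary therefore carries a multiple of $M_wu$ in its delay probabilities. One further bet pays off exactly when $f(w)>0$.

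The formula also rules out fast high-precision planning. For fixed $\gamma<1$ and $D$, the DTR contraction computes $N$ bits of the value in time polynomial in $N$ and the instance size.

**Corollary 1.** *Fix $D,c,\gamma$ as in Theorem 1. Given a rational SOR-MDP on $\mathcal U_{c,D}$ and an integer $N$ in unary, computing the adaptive value $J^*$ to within $2^{-N}$ is #P-hard.*

For $\gamma<1$, this cannot be strengthened to uncomputability. Truncating after $T$ steps changes the value by at most $\gamma^T\max|R|$. The truncated problem is a finite zero-sum game in which the adversary picks vertices of $\mathcal U_s$, and linear programming solves it.

### 3.3 The finite equivalence stops at one step of staleness

When $D=2$, the agent always knows the previous state, and the equivalence extends.

**Proposition 1.** *Let $D=2$ and $\gamma<1$, and let each $\mathcal U_s$ be any nonempty closed convex set. The SOR-MDP with an adaptive adversary has the same value as an $s$-rectangular robust MDP with $|\mathcal S||\mathcal A|+1$ states and finitely many actions. It has an optimal finite-memory policy.*

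A policy has *finite memory* if its action law depends only on the state of a deterministic finite automaton. The automaton reads the packets delivered at each step, as age–state pairs, and the actions played. The action probabilities may be arbitrary reals. This class includes every stationary policy on a finite buffer of observations and actions.

One more step of staleness breaks both conclusions.

**Theorem 3.** *For $D,c,\gamma$ as in Theorem 1, there is an uncontrolled SOR-MDP on $\mathcal U_{c,D}$ with rational data such that, against the adaptive adversary:*

1. *$J^*$ is transcendental, so it is not the value of any algebraic finite robust MDP, rectangular or not;*
2. *an optimal policy exists, but no finite-memory policy is optimal.*

Both proofs are in Appx. B.3.

### 3.4 Stationary adversaries do not restore the equivalence

The adversary of Theorem 2 uses unbounded memory, so one may ask whether adaptivity is the only obstacle. It is not. The probability that two consecutive packets are missing is a product of two of the adversary's parameters. A stationary adversary thus faces a non-concave problem, and the agent gains by learning which solution it picked. The next result uses state-dependent means $c_s$, which Anonymous (2026) also allows.

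**Theorem 4.** *For every $\gamma\in(0,1)$, there is an uncontrolled four-state SOR-MDP with $D=3$ and fixed means $c_s\in\{\frac32,3\}$ in which an optimal policy against stationary adversaries exists, but none has finite memory.*

**Proposition 2.** *For $\gamma=\frac12$ and the rectangular set $\mathcal U_{2,3}$, computing the worst-case return of a given finite-memory policy over stationary adversaries is NP-hard.*

The proofs are in Appx. B.4.

## 4 Conclusion

Against adaptive adversaries, the exact discounted equivalence between timing uncertainty and finite robust MDPs extends to one step of staleness and no further. At two steps, rectangular fixed-mean instances have an undecidable threshold problem and can have transcendental values, under either reward criterion. The freshness assumption is therefore needed for the DTR theory in its exact finite form.

Our results concern exact and high-precision solutions. They leave room for approximate equivalences, and for equivalences with infinite-state robust MDPs. We have not treated a common mean $c>2$. Our undecidability proof needs an adaptive adversary, and we do not know whether the discounted threshold problem is decidable against stationary ones.

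## References

Anonymous. Temporally robust reinforcement learning. Under review at ICLR 2027, 2026.

D. Berwanger and M. van den Bogaard. Games with delays: A Frankenstein approach. arXiv:1506.03885, 2015.

V. Blondel and V. Canterini. Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems*, 2003.

Y. Bouteiller, S. Ramstedt, G. Beltrame, C. Pal, and J. Binas. Reinforcement learning with random delays. *ICLR*, 2021.

L. Dubins. A discrete evasion game. *Contributions to the Theory of Games III*, 1957.

B. Kaplowitz et al. Epsilon-Nash equilibria in history-dependent SA-MDPs. arXiv:2609.18829, 2026.

K. Katsikopoulos and S. Engelbrecht. Markov decision processes with delays and asynchronous cost collection. *IEEE Transactions on Automatic Control*, 2003.

S. Kiefer. On computing the total variation distance of hidden Markov models. *ICALP*, 2018.

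O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 2003.

K. Mahler. Arithmetische Eigenschaften der Lösungen einer Klasse von Funktionalgleichungen. *Mathematische Annalen*, 1929.

A. Nayyar, A. Mahajan, and D. Teneketzis. Optimal control strategies in delayed sharing information structures. *IEEE Transactions on Automatic Control*, 2011.

T. Neary. Undecidability in binary tag systems and the Post correspondence problem for five pairs of words. *STACS*, 2015.

A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

M. Puterman. *Markov Decision Processes*. Wiley, 1994.

H. Scarf and L. Shapley. Games with partial information. *Contributions to the Theory of Games III*, 1957.

L. Shapley. Stochastic games. *PNAS*, 1953.

E. Shmaya. The determinacy of infinite games with eventual perfect monitoring. *Proceedings of the AMS*, 2011.

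M. Suilen and G. Pérez. On the complexity of robust Markov decision processes and bisimulation metrics. arXiv:2604.26748, 2026.

P. Varaiya and J. Walrand. On delayed sharing patterns. *IEEE Transactions on Automatic Control*, 1978.

T. Walsh, A. Nouri, L. Li, and M. Littman. Learning and planning in environments with delayed feedback. *Autonomous Agents and Multi-Agent Systems*, 2009.

S. Wang, N. Si, J. Blanchet, and Z. Zhou. On the foundation of distributionally robust reinforcement learning. Preprint, 2023.

W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research*, 2013.

H. Zhong and Y. Ye. Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131, 2026.

## A Related Works

**Delayed and robust RL.** The closest lower bounds are NP-hardness results. That of Anonymous (2026) uses non-rectangular sets, and that of Walsh et al. (2009) uses delays that grow with the input. Theorem 1 needs neither. Suilen & Pérez (2026) study the complexity of rectangular robust MDPs. Zhong & Ye (2026) show that their values can be irrational, although these values remain algebraic. Memory is known to help against corrupted observations (Kaplowitz et al., 2026), whereas our observations are always correct. Wang et al. (2023) show that learning a stationary adversary can break dynamic programming. Theorem 4 builds on that idea.

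**Games with information lag.** These games go back to Dubins (1957) and Scarf & Shapley (1957). The latter give a recursion whose state is a distribution over the moves still hidden, and our vector $z$ plays that role. Shmaya (2011) proves determinacy under eventual monitoring, and Berwanger & van den Bogaard (2015) identify games whose equilibrium outcomes survive bounded delays. In cooperative control, Varaiya & Walrand (1978) found a structural gap between one and two steps of delayed sharing. Proposition 1 uses the standard device of choosing a map from observations to actions (Nayyar et al., 2011). We know of no earlier undecidability result for finite two-player zero-sum games in which the whole history becomes known within two steps.

**Undecidability from automata.** Undecidability for probabilistic automata (Paz, 1971) transfers to POMDPs (Madani et al., 2003) through states that stay hidden indefinitely. Bounded time-stamped delays exclude that mechanism. Kiefer (2018) proves undecidability and #P-hardness for the distance between hidden Markov models, which is a sum of the same type as $\Phi_f$. The encodings in Appx. B.2 are standard (see also Blondel & Canterini, 2003). The new step is Theorem 2, which realizes $\Phi_f$ as the value of a game with bounded delay.

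## B Proofs

### B.1 Proof of Theorem 2

**The chain.** Let $W=\Sigma\times\{\pm e_1,\dots,\pm e_n\}$. The *symbols* are the elements of $W$, two start symbols $\#_+,\#_-$, and a stop symbol $\bot$. We write $\#$ for either start symbol. The *sign* of $\#_\pm$ and of $(\sigma,\pm e_i)$ is $\pm$.

After $\bot$ comes a uniformly random start symbol. After any other symbol comes $\bot$ with probability $\frac12$, and otherwise a uniformly random element of $W$. We set $x_{-1}=\bot$, and the state is $s_t=(x_{t-1},x_t)$. On reachable pairs this chain is irreducible. It has cycles of lengths two and three, so it is aperiodic.

If $x_t\in W$, we write $x_t=(\sigma_t,b_t)$ and let $w_t$ be the word of letters emitted since the last start symbol. Otherwise $w_t=\varnothing$. A uniform direction $b$ satisfies $\mathbb E b=0$ and $\mathbb E\,bb^\top=\mathrm{Id}/n$.

**The losses.** Let $L=2/\rho-\frac12\ge\frac32$. In a state $(x,x')$ with $x=\bot$, every action has loss zero. For $x\ne\bot$ there are two kinds of action.

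A *guess* names a sign. It loses $0$ if this is the sign of $x$, and $5(L+1)$ otherwise.

A *bet* is a tuple $a=(\lambda_\#,(\lambda_\sigma)_{\sigma\in\Sigma},\xi)$, with each $\lambda\in\{\pm e_1,\dots,\pm e_n\}$ and $\xi\in\{0,1\}$. Write $\lambda_x=\lambda_\#$ if $x=\#$, and $\lambda_x=\lambda_\sigma$ if $x=(\sigma,b)$. Put
$$\mu_a=\frac1k\sum_\sigma M_\sigma^\top\lambda_\sigma-\xi v .$$
The losses of the bet are
$$\begin{aligned}
\ell_a\big(x,(\sigma',b')\big)&=1+\tfrac18\langle\lambda_x,b'\rangle,\\
\ell_a(\#,\bot)&=L+\tfrac18\langle\lambda_\#,u\rangle,\\
\ell_a\big((\sigma,b),\bot\big)&=L+\tfrac18\langle\mu_a,b\rangle .
\end{aligned}$$

These losses are affine in $a$. By randomizing, the agent can therefore play any $a$ with all $\|\lambda\|_1\le1$ and $\xi\in[0,1]$. Normalization puts each inner product in $[-1,1]$. Hence a bet loses between $0$ and $L+1$, and two bets differ by at most $\frac14$ in any state.

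Let $I_t=\mathbf 1\{d_t\ge3\}$, with $I_{-1}=0$, and let $B_t=I_{t-1}\mathbf 1\{d_t\ge2\}$. The agent is *blind* at time $t$ if $B_t=1$. If it is not blind and $t\ge1$, it holds packet $t$ or packet $t-1$. It then knows $x_{t-1}$ and can guess at no loss. The loss at $t=0$ is always zero.

**Step 1: The policy $\pi^*$.** Put $\kappa=\rho/(2k)$ and $\xi(w)=\mathbf 1\{f(w)>0\}$, and define
$$\lambda(w)=-\frac\rho2\sum_{w'\in\Sigma^*}\kappa^{|w'|}\,\xi(ww')\,M_{w'}^\top v .$$
Then $\|\lambda(w)\|_1\le\frac14\sum_j16^{-j}<1$. So
$$a(w):=\big(\lambda(\varnothing),(\lambda(w\sigma))_\sigma,\xi(w)\big)$$
is a randomized bet. Splitting off the first letter of $w'$ gives the first identity below, and pairing $\lambda(\varnothing)$ with $u$ gives the second:
$$\mu_{a(w)}=\frac2\rho\,\lambda(w),\qquad\langle\lambda(\varnothing),u\rangle=-\frac\rho2\,\Phi_f(\kappa).\tag{2}$$

When not blind, $\pi^*$ guesses at no loss. When blind, it plays $a(w_{t-2})$ if the delivered packets determine $w_{t-2}$, and $a(\varnothing)$ otherwise.

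**Step 2: A potential.** Let $\ell_t=\ell_{a(w_{t-2})}(x_{t-1},x_t)$ be the loss of the intended bet, with $\ell_t=0$ if $x_t=\#$. Define $g_t$ and $h_t$ by the first two columns below. The last column follows from (2) and the choice of $L$.

| $x_t$ | $g_t$ | $h_t$ | $\ell_t$ |
|---|---|---|---|
| $\#$ | $1+\frac{\rho}{16}\langle\lambda(\varnothing),u\rangle$ | $0$ | $0$ |
| in $W$ | $1+\frac18\langle\lambda(w_{t-1}),b_t\rangle$ | $\frac m2g_t$ | $g_t$ |
| $\bot$ | $0$ | $m\ell_t$ | $\frac2\rho g_{t-1}-\frac12$ |

All three quantities are bounded, nonnegative functions of $x_{\le t}$. Moreover, $g_t\ge\frac78$ unless $x_t=\bot$. If $x_t\neq\bot$, then $\mathbb Eb=0$ gives
$$\gamma\,\mathbb E[h_{t+1}\mid x_{\le t}]=\gamma\left[\frac12\cdot\frac m2+\frac12\,m\Big(\frac2\rho g_t-\frac12\Big)\right]=g_t .$$
If $x_t=\bot$, then $h_{t+1}=g_t=0$. The next symbol is drawn independently of the delays so far, so
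$$\mathbb E[I_tg_t]=\gamma\,\mathbb E[I_th_{t+1}].\tag{3}$$

**Step 3: The guarantee of $\pi^*$.** Fix any adaptive adversary. Let $\beta_t=\tau_t(d\ge3)$ and $r_t=\mathbb E_{d\sim\tau_t}(d-3)^+$. The mean constraint says that
$$\tau_t(d\ge2)=m-\beta_t-r_t .$$
This probability is at least $\beta_t$, so $\beta_t\le(m-r_t)/2$. We claim that
$$I_{t-1}(m-\beta_t-r_t)\ell_t+\beta_tg_t\ \le\ I_{t-1}h_t+\tfrac12(m-r_t)g_t .\tag{4}$$
There are three cases.

- If $x_t\in W$ and $I_{t-1}=1$, then (4) reads $(m-r_t)g_t\le(m-r_t/2)g_t$.
- If $x_t=\#$, or if $x_t\in W$ and $I_{t-1}=0$, it reads $\beta_tg_t\le\frac12(m-r_t)g_t$.
- If $x_t=\bot$, it reads $I_{t-1}(m-\beta_t-r_t)\ell_t\le I_{t-1}m\ell_t$.

Each of these holds. Now take expectations in (4), multiply by $\gamma^t$ and sum. Since $\mathbb E[\beta_tg_t]=\mathbb E[I_tg_t]$, identity (3) makes the sum telescope:
$$\sum_{t<T}\gamma^t\,\mathbb E[B_t\ell_t]\ \le\ \frac12\sum_{t<T}\gamma^t\,\mathbb E[(m-r_t)g_t]-\gamma^T\,\mathbb E[I_{T-1}h_T].\tag{5}$$

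It remains to pay for blind steps at which $\pi^*$ does not play the intended bet. At such a step $t$, the word $w_{t-2}$ is nonempty and undetermined. So some packet $j\le t-2$ with $x_j\ne\bot$ is still missing, which means $j+2\le t\le j+d_j-2$.

Packet $j$ thus accounts for at most $(d_j-3)^+$ such steps. Each costs at most $\frac14$ extra and has discount $\gamma^t\le\gamma^j$. The total extra loss is at most
$$\frac14\sum_{j<T}\gamma^j\,\mathbb E\big[r_j\mathbf 1\{x_j\ne\bot\}\big]\ \le\ \frac12\sum_{j<T}\gamma^j\,\mathbb E[r_jg_j].$$
Adding this to (5), the expected discounted loss of $\pi^*$ over $T$ steps is at most
$$\Lambda_T:=\frac m2\sum_{t<T}\gamma^t\,\mathbb E g_t ,$$
which does not depend on the adversary.

**Step 4: The adversary $\tau^*$.** For $\alpha\in[0,\frac12]$, the law
$$\big(1-m+m\alpha,\ \ m-2m\alpha,\ \ m\alpha\big)$$
on $\{1,2,3\}$ has mean $c$. It gives $\mathbb P(d=3)=m\alpha$ and $\mathbb P(d\ge2)=m(1-\alpha)$.

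The adversary uses this law with a parameter $\alpha_t$, and maintains a vector $y_t$. Write $z_t=I_ty_t$ and $\bar\alpha_t=\frac12-\frac14I_t$. The rule is:

| $x_t$ | $\alpha_t$ | $y_t$ |
|---|---|---|
| $\#$ | $\frac12$ | $nu$ |
| $(\sigma,b)$ | $\bar\alpha_{t-1}+\langle z_{t-1},b\rangle$ | $M_\sigma z_{t-1}/\alpha_t$ |
| $\bot$ | $0$ | $0$ |

By induction, $\|y_t\|_\infty\le\frac18$, and $\alpha_t\in[\frac18,\frac12]$ whenever $x_t\neq\bot$. Indeed, in the middle row $I_{t-1}=0$ gives $\alpha_t=\frac12$ and $y_t=0$. If $I_{t-1}=1$, then $\alpha_t\in[\frac18,\frac38]$ and $\|y_t\|_\infty\le8\cdot\frac18\cdot\frac18$. So $\tau^*$ is admissible. Also by induction, $z_t$ is a nonnegative multiple of $M_{w_t}u$.

Under $\tau^*$ we have $r_t=0$, and all three cases of (4) are equalities. Every packet up to $t-2$ has been delivered at time $t$, so $\pi^*$ plays the intended bet whenever it is blind. Its expected loss over $T$ steps is therefore exactly
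$$\Lambda_T-\gamma^T\,\mathbb E[I_{T-1}h_T].\tag{6}$$

**Step 5: $\pi^*$ is a best response to $\tau^*$.** Under $\tau^*$, actions affect neither symbols nor delays. It is enough to show that $\pi^*$ minimizes the expected loss at each step. When not blind it loses zero, which is optimal.

Let $\mathcal H=(x_{\le t-2},d_{\le t-2})$. On the event $B_t=1$, everything the agent has observed is a function of $\mathcal H$. So we must show that $a(w_{t-2})$ minimizes
$$Q(a)=\mathbb E[-B_t\,R(s_t,a)\mid\mathcal H].$$

Condition further on $x_{t-1}=x\ne\bot$. This determines $\alpha_{t-1}=\alpha(x)$ and $y_{t-1}=y(x)$. The event $I_{t-1}=1$ has probability $m\alpha(x)$. Given that event, $d_t\ge2$ has probability $m$ if $x_t=\bot$, and probability $m(\frac34-\langle y(x),b'\rangle)$ if $x_t=(\sigma',b')$. Averaging over $x_t$ gives
$$\mathbb P(B_t=1\mid\mathcal H,x)=\tfrac78m^2\alpha(x),\tag{7}$$
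and, for every bet $a$,
$$\mathbb E[B_t\ell_a(s_t)\mid\mathcal H,x]=\frac{m^2}2\,\alpha(x)\Big[\frac34-\frac{\langle\lambda_x,y(x)\rangle}{8n}+\ell_a(x,\bot)\Big].\tag{8}$$
If $x_{t-1}=\bot$, then $\alpha_{t-1}=0$ and the agent is not blind.

*Guesses.* Given $\mathcal H$ and $x_{t-1}\ne\bot$, the two signs are equally likely. Since $\alpha(x)\in[\frac18,\frac12]$, equation (7) shows that each sign has probability at least $\frac15$ given blindness. A blind guess therefore loses at least $L+1$ in expectation, and cannot beat a bet.

*Bets when $x_{t-2}=\bot$.* Here $x=\#$ and $y(x)=nu$. The bracket in (8) equals $\frac34+L$, so all bets are equally good.

*Bets when $x_{t-2}\neq\bot$.* With probability $\frac12$, the symbol $x=(\sigma,b)$ is uniform on $W$. Write $z=z_{t-2}$. Then $\alpha(x)y(x)=M_\sigma z$, $\mathbb E\,\alpha(x)=\bar\alpha_{t-2}$ and $\mathbb E[\alpha(x)b]=z/n$. Averaging (8) gives
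$$\begin{aligned}
Q(a)&=\frac{m^2}4\Big[\bar\alpha_{t-2}\Big(\frac34+L\Big)+\frac1{8n}\Big\langle\mu_a-\frac1k\sum_\sigma M_\sigma^\top\lambda_\sigma,\ z\Big\rangle\Big]\\
&=\frac{m^2}4\Big[\bar\alpha_{t-2}\Big(\frac34+L\Big)-\frac{\xi\,\langle v,z\rangle}{8n}\Big].
\end{aligned}$$
The number $\langle v,z\rangle$ is a nonnegative multiple of $f(w_{t-2})$. Hence $\xi=\xi(w_{t-2})$ is optimal, as required.

**Step 6: The value.** The last term of (6) vanishes in the limit if $\gamma<1$, and stays bounded if $\gamma=1$. By Steps 3–5, $(\pi^*,\tau^*)$ is thus a saddle point. Its loss $-J^*$ is the limit of $(1-\gamma)\Lambda_T$, or of $\Lambda_T/T$ when $\gamma=1$.

The time $N$ between start symbols satisfies $\mathbb E\gamma^N=\gamma^2/(2-\gamma)$. The expected discounted number of $W$-symbols in one such cycle is $\gamma/(2-\gamma)$. So the normalized occupancies of $\#$ and of $W$ are $\frac{2-\gamma}{2+\gamma}$ and $\frac\gamma{2+\gamma}$. At $\gamma=1$ both equal $\frac13$, which is the long-run frequency of each.

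On $W$, the variable $g_t$ has mean $1$. On $\#$ it equals $1-\frac{\rho^2}{32}\Phi_f(\kappa)$, by (2). Therefore
$$-J^*=\frac m2\cdot\frac{\gamma+(2-\gamma)\big(1-\frac{\rho^2}{32}\Phi_f(\kappa)\big)}{2+\gamma},$$
which is (1). ∎

### B.2 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* The following problem is undecidable for $|\Sigma|=5$ (Neary, 2015): given morphisms $\psi_1,\psi_2:\Sigma^*\to\{1,2\}^*$, decide whether $\psi_1(w)=\psi_2(w)$ for some nonempty $w$.

Let $N_i(w)$ be the integer with base-three digits $\psi_i(w)$. No digit is zero, so distinct strings give distinct integers. We have
$$N_i(w\sigma)=3^{|\psi_i(\sigma)|}N_i(w)+N_i(\sigma).$$
Appending a letter therefore acts linearly on the six monomials of degree at most two in $(N_1,N_2)$. With a seventh coordinate for $\mathbf 1\{w=\varnothing\}$, we obtain an automaton for
$$f(w)=1-\mathbf 1\{w=\varnothing\}-\big(N_1(w)-N_2(w)\big)^2 .$$
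This is positive exactly when $w$ is a solution, and normalization preserves signs. By (1), $J^*>-m/(2+\gamma)$ if and only if a solution exists. Since $k=5$ and $n=7$ are fixed, only the rewards depend on the input. ∎

*Proof of Corollary 1.* Take a CNF formula with $j$ variables. For $w\in\{0,1\}^j$, let $f(w)$ be one minus the number of clauses that $w$ violates. Let $f=0$ on words of other lengths. This is a signed sum of indicators of languages, each accepted by an automaton with $O(j)$ states, so it has polynomial dimension.

After normalization, $\Phi_f(\kappa)$ equals $c_0(c_1\kappa)^j$ times the number of satisfying assignments. By (1), polynomially many bits of $J^*$ determine that number. ∎

### B.3 Proofs for Section 3.3

*Proof of Proposition 1.* The robust MDP has states $\zeta\in(\mathcal S\times\mathcal A)\cup\{o\}$ and starts at $o$, where $P(\cdot|o):=\nu$. An action is a map $\phi:\mathcal S\cup\{*\}\to\mathcal A$, with $*$ standing for a late packet. At each $\zeta$ the adversary picks a vector $p$ with $p_s\in\{\tau(2):\tau\in\mathcal U_s\}$ for every $s$. Define
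$$\tilde P_p\big((s,a)\mid\zeta,\phi\big)=P(s|\zeta)\big[(1-p_s)\mathbf 1\{\phi(s)=a\}+p_s\mathbf 1\{\phi(*)=a\}\big],$$
and let $\tilde R_p(\zeta,\phi)$ be the mean of $R(s,a)$ under this law.

The model is affine in $p$, which ranges over a box. It is thus a finite discounted stochastic game. By Shapley (1953), it has a value function $V$, and the one-step game at each $\zeta$ has a saddle point $(q^\zeta,p^\zeta)$.

In the SOR-MDP, put $\zeta_0=o$ and $\zeta_t=(s_{t-1},a_{t-1})$. Both players know $\zeta_t$ at time $t$. Condition on $(s_{<t},a_{<t},d_{<t})$. Any adaptive adversary then determines a vector $p$. An agent that draws $\phi\sim q^{\zeta_t}$ and applies it to its current observation ensures
$$\mathbb E\big[(1-\gamma)R(s_t,a_t)+\gamma V(\zeta_{t+1})\mid s_{<t},a_{<t},d_{<t}\big]\ge V(\zeta_t).$$

Conversely, any policy determines an action law for each observation in $\mathcal S\cup\{*\}$. The product of these laws is a distribution over maps $\phi$. The adversary that delays with probability $p^{\zeta_t}_{s_t}$ therefore ensures the reverse inequality. Summing over $t$ with weights $\gamma^t$ gives $J^*=V(o)$. The agent above is optimal and has finite memory. ∎

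*Proof of Theorem 3.* We use two classical facts. First, $\sum_{i\ge0}\theta^{2^i}$ is transcendental for every algebraic $\theta$ with $0<|\theta|<1$ (Mahler, 1929). Second, by the Tarski–Seidenberg theorem, a real number defined by a first-order formula over the ordered field of reals with algebraic coefficients is algebraic.

Let $\Sigma=\{\mathtt a,\mathtt b\}$, and let $|w|_{\mathtt a}$ count the letters $\mathtt a$ in $w$. Weighted automata compute $|w|$ and $2^{|w|_{\mathtt a}}$. By closure, one also computes
$$f(w)=\mathbf 1\{w\in\mathtt a^*\mathtt b^*\}\Big(1-\big(|w|-2^{|w|_{\mathtt a}}\big)^2\Big).$$
This equals $1$ on the words $\mathtt a^i\mathtt b^{2^i-i}$ with $i\ge0$, and is nonpositive elsewhere. After normalization,
$$\Phi_f(\kappa)=c_0\sum_{i\ge0}(c_1\kappa)^{2^i}.$$
By Theorem 2, $J^*$ is transcendental and an optimal policy exists.

*Part 1.* In a finite MDP, the discounted return of a stationary policy is a rational function of $(\pi,P,R,\nu,\gamma)$. The average return is its limit as $\gamma\uparrow1$. Limits, infima and suprema are first-order definable. So the value of an algebraic finite robust MDP, if finite, is algebraic.

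*Part 2.* Fix a memory automaton, and let $\theta$ collect its action probabilities. Against this policy, the adaptive adversary faces a fully observed finite MDP. Its state consists of $s_t$, the memory, and the packets in transit with their ages and delays. Its actions are the vertices of $\mathcal U_s$. Its transitions and rewards are polynomials in $\theta$ with rational coefficients.

Under either criterion, a deterministic stationary strategy is optimal in a finite MDP (Puterman, 1994), and there are finitely many such strategies. The worst-case return is therefore a definable function of $\theta$, and its supremum over $\theta$ is algebraic. If some $\theta$ gave an optimal policy, this supremum would equal the transcendental number $J^*$. ∎

### B.4 Proofs for Section 3.4

*Proof of Theorem 4.* The states are $\mathsf A,\mathsf B,\mathsf G,\mathsf H$, with $s_0=\mathsf G$. The next state is uniform on the following successors:
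$$\mathsf A\to\{\mathsf B,\mathsf G\},\qquad\mathsf B\to\{\mathsf A,\mathsf G\},\qquad\mathsf G\to\{\mathsf H\},\qquad\mathsf H\to\{\mathsf A,\mathsf B,\mathsf G\}.$$
Set $c_{\mathsf G}=c_{\mathsf H}=3$, which forces $d=3$ in those states, and $c_{\mathsf A}=c_{\mathsf B}=\frac32$. A stationary adversary is then a pair $q=(q_{\mathsf A},q_{\mathsf B})\in[0,1]^2$, with
$$\tau_s=\tfrac14\,(2+q_s,\ 2-2q_s,\ q_s).$$
Let $\omega=(1-\gamma)\sum_t\gamma^t\,\mathbb P(s_t=\mathsf A)>0$ and $\eta=\gamma\omega(1-\gamma)/32$.

An action consists of three binary choices, whose losses add. Losses not listed are zero.

1. *Go* loses $3$ in $\mathsf G$. *Stop* loses $\gamma/8$ in $\mathsf A$ and $\mathsf B$.
2. *Go* loses $3$ in $\mathsf H$. *Stop* loses $1$ in $\mathsf A$ and $\mathsf B$.
3. The agent names $\mathsf A$ or $\mathsf B$, and loses $\eta$ if the state is the other one.

Actions affect neither states nor delays. For a given $q$, or a prior on $q$, each choice can therefore be optimized separately at each step.

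**Step 1: The first two choices.** Consider the following rule. In choice 1, go exactly when packet $t$ has arrived. In choice 2, go exactly when packet $t$ or $t-1$ has arrived, or when $s_{t-2}=\mathsf G$.

This rule is optimal for every $q$. It loses nothing when it goes, and nothing at $t\le1$. When it stops in choice 1, condition on the whole past. Either $s_t=\mathsf H$ surely, or $s_t=\mathsf G$ with probability at least $\frac13$. When it stops in choice 2 at $t\ge2$, we have $s_t=\mathsf H$ with conditional probability at least $\frac13$. In none of these cases is going better.

In choice 2, the rule loses only when $\{s_{t-1},s_t\}=\{\mathsf A,\mathsf B\}$, $d_{t-1}=3$ and $d_t\ge2$. Its total normalized loss is
$$\begin{aligned}
C(q)&=\frac{\gamma\omega}{32}\Big[(2-q_{\mathsf A})+(2-q_{\mathsf B})+q_{\mathsf A}(2-q_{\mathsf B})+q_{\mathsf B}(2-q_{\mathsf A})\Big]\\
&=\frac{\gamma\omega}{32}\Big[5-q_{\mathsf A}q_{\mathsf B}-(1-q_{\mathsf A})(1-q_{\mathsf B})\Big].
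\end{aligned}$$
The maximum $C^*$ is attained at $q^1=(1,0)$ and $q^2=(0,1)$.

Let $\delta\le1$ be the $\ell_1$ distance from $q$ to the nearer of these two points, and let $\delta_1,\delta_2$ be its two coordinate distances. Then
$$q_{\mathsf A}q_{\mathsf B}+(1-q_{\mathsf A})(1-q_{\mathsf B})=\delta-2\delta_1\delta_2\ge\delta/2 .$$
Hence $C(q)\le C^*-\gamma\omega\delta/64$.

**Step 2: Optimal policies are Bayesian.** For a rule for choice 3, write $\eta S(q)$ for its normalized loss. The delay laws under $q$ and $q'$ differ in total variation by at most $\|q-q'\|_1/2$. Coupling the first $t+1$ delays gives
$$\eta\,|S(q)-S(q')|\le\eta(1-\gamma)\sum_t\gamma^t(t+1)\frac{\|q-q'\|_1}2=\frac{\gamma\omega}{64}\|q-q'\|_1 .$$
So every policy that follows the rule of Step 1 has its worst case at $q^1$ or $q^2$.

Let $S^*$ be the minimum of $\frac12(S(q^1)+S(q^2))$ over rules. Consider the Bayes rule for the uniform prior on $\{q^1,q^2\}$ that tosses a fair coin on ties and on null histories. By symmetry it has $S(q^1)=S(q^2)=S^*$. Combined with Step 1, it guarantees a loss of at most $C^*+\eta S^*$.

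Every policy loses at least this much on average over the prior. So this policy is optimal, and every optimal policy makes a Bayes decision in choice 3 at every history of positive probability.

**Step 3: Bayes decisions need a counter.** Consider the path $(\mathsf{GHA})^i(\mathsf{GHB})^j\mathsf{GH}$, with every packet from $\mathsf A$ or $\mathsf B$ fresh. After it, the odds of $q^1$ against $q^2$ are $O=(3/2)^{i-j}$.

Suppose the next packet is not fresh. The posterior weights of $\mathsf A$ and $\mathsf B$ as the current state are proportional to $O/4+1/2$ and $O/2+1/4$. An optimal policy must name $\mathsf A$ if $i<j$, and $\mathsf B$ if $i>j$.

If the policy has finite memory, there are positive even $i<i'$ for which the prefixes $(\mathsf{GHA})^i$ and $(\mathsf{GHA})^{i'}$ reach a common memory state with positive probability. Continue both with $j=i+1$ and a final packet that is not fresh. The subsequent observations agree, so the final choice has the same law. But it must be $\mathsf A$ in the first case and $\mathsf B$ in the second, a contradiction. ∎

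*Proof of Proposition 2.* We reduce from Max-Cut on a simple graph with edge set $E$ and no isolated vertices. The chain starts at an extra state $o$. It jumps to a vertex chosen with probability proportional to its degree, and then follows the simple random walk. There are two actions, with losses $1$ and $0$. The given policy takes the first exactly when it is blind, which needs only finite memory.

A stationary adversary has $\tau_s=(q_s/2,\,1-q_s,\,q_s/2)$ with $q_s\in[0,1]$. Let $(x,y)$ be a uniformly random directed edge. The agent is blind with probability $\frac{q_o}2\,\mathbb E[1-\frac{q_x}2]$ at $t=1$, and with probability $\mathbb E[\frac{q_x}2(1-\frac{q_y}2)]$ at each $t\ge2$. For $\gamma=\frac12$, each of these two expressions has total normalized weight $\frac14$.

The loss is largest at $q_o=1$, where it equals
$$\frac18+\frac1{16}\,\mathbb E\big[q_x(1-q_y)\big].$$
This is multilinear in $q$, so a Boolean $q$ maximizes it. The worst-case loss is therefore $\frac18+\operatorname{maxcut}/(32|E|)$. ∎
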